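# THE STATISTICAL PRICE OF CAUSAL MASKING IN IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reordering demonstrations changes what a causal transformer predicts. Stability theory bounds this effect from above, but does not say how large it is or whether better weights would remove it. We address both questions for i.i.d. one-token demonstrations. First, for every fixed smooth causal transformer with rotary or no positional encoding, we find the limit law of the prediction as the number $k$ of demonstrations grows. Its variance is the mean square of one polynomial on the circle $|\lambda-1|=1$, and the part not caused by order is determined at the centre (Theorem 2). Second, order effects cannot always be trained away. On a two-hop regression task with $n$ entities, the best such softmax transformer of fixed depth $L\ge2$ has, as $k\to\infty$, exactly $L/(L-1)+o_n(1)$ times the Bayes risk (Theorem 4). This holds for polynomially bounded weights and total attention width from polylogarithmic to $o(n/\ln n)$, while two unmasked layers attain the ratio $1+o_n(1)$. Third, for linear-attention transformers that implement gradient descent with a fixed kernel on unit-norm inputs, the mask changes the rate itself. For every depth, step-size schedule and momentum, the worst-case risk is $\Omega(k^{-1/2})$ on a problem where the same class without the mask achieves $O(\ln k/k)$ (Theorem 5).

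## 1 INTRODUCTION

The order of in-context demonstrations can matter as much as their choice (Lu et al., 2022; *Order Matters*, 2025), and the effect survives in many-shot prompts (Agarwal et al., 2024). Anonymous (2027) traces it to causal masking. By counting the chains along which a demonstration reaches the query, that paper obtains a position factor $W(p,k,L)$ and an order-dependent stability bound. It also proposes, on experimental grounds, that ordering effects come from the architecture and not from training. An upper bound cannot establish this, since it leaves open that good weights make the chains cancel.

We keep the signs of the chains. Call a demonstration a *relay* when it passes on information about an earlier one. Let $\psi_i$ be the total first-order influence carried by chains with $i$ relays, and put $\Psi(\lambda)=\sum_{i<L}\psi_i\lambda^i$. For a fixed smooth model without positional encoding and i.i.d. demonstrations, we prove

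$$
k\cdot\mathbb E\,\mathrm{Var}_{\rm order}(\text{prediction})\;\longrightarrow\;\frac1{2\pi}\int_0^{2\pi}\|\Psi(1+e^{\mathrm i\vartheta})\|^2\,d\vartheta\;-\;\|\Psi(1)\|^2 . \tag{1}
$$

This turns the question about training into an extremal problem for polynomials. The value at the centre, $\Psi(1)$, is dictated by what the model must learn. The value at the boundary point $\lambda=0$ is what the query can read directly. If narrow attention cannot read the required influence directly, $\Psi$ must vary, and its degree is below $L$.

**Contributions.** (i) We give the limit law of order effects for fixed smooth causal transformers, including rotary encodings (§4.1–4.2). (ii) We give a task on which the best narrow softmax transformer of this kind loses, asymptotically, exactly one demonstration in $L$ (§4.3). The lower bound allows arbitrary smooth token-wise networks with bounded derivatives, tailored to the task. (iii) We prove a finite-sample lower bound showing that the mask can square, up to logarithms, the sample complexity of fixed-kernel in-context gradient descent at every depth (§4.4).

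## 2 RELATED WORK

**Stability and position bias.** Li et al. (2023) analyze in-context learning through stability, and Anonymous (2027) makes the constants depend on position. Our chain expansion starts from that paper's counting argument. Chowdhury (2026) derives the influence profiles $\ln^i(k/p)/i!$ for uniform attention. Duerinckx et al. (2026) obtain a mean-field limit and two-point correlations for a continuous-depth causal model on the circle. They leave general attention, rotary encodings and a systematic fluctuation theory open; Theorem 2 treats all three at finite depth. A central limit theorem is known for unmasked attention dynamics (*Central Limit Theorem*, 2026). The circle in (1) reflects the classical relation between Cesàro averaging and the shift operator (Brown et al., 1965).

**Causal versus bidirectional attention.** Chen et al. (2024) separate decoders from encoders by worst-case communication arguments on prompts with a fixed layout. Theorem 4 concerns statistical risk on exchangeable prompts, and determines the constant. Its counting step follows the sign-pattern method of Warren (1968) and Alon et al. (1985).

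**In-context gradient descent.** Linear attention can implement gradient descent (von Oswald et al., 2023; Ahn et al., 2023). Ding et al. (2024) show that under a causal mask, this construction converges with depth to an online gradient solution, which need not be optimal. Ge et al. (2019) show that the last iterate of stochastic gradient descent with polynomially decaying steps loses a condition-number factor. Neither result excludes tuning the depth, steps and momentum so that errors cancel. Theorem 5 covers all such choices.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Model and prompt.** Demonstrations $z_1,\dots,z_k$ are i.i.d. from $\mathcal D$ and occupy one token each. The query is $z_{k+1}=x$. The state $h_t^{(0)}$ is an embedding of $z_t$, and the prediction $f_k$ is a scalar readout of $h_{k+1}^{(L)}$.

**Softmax attention.** Each layer has $H$ heads. A head computes $q_t,\kappa_t,v_t\in\mathbb R^d$ from the current state of token $t$ and outputs

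$$
o_t=\frac{\sum_{s\le t}\exp\langle q_t,R^{s-t}\kappa_s\rangle\,v_s}{\sum_{s\le t}\exp\langle q_t,R^{s-t}\kappa_s\rangle}. \tag{2}
$$

Here $R$ is a fixed orthogonal matrix. This covers rotary encoding, and $R=I$ means no positional encoding. The next state is a function of the current state and the $H$ outputs.

All token-wise maps, including the readout, are arbitrary $C^2$ functions with bounded second derivatives and first derivatives of norm at most $B$, where $B\ge2$. We also require $\|q_t\|,\|\kappa_t\|,\|v_t\|\le B$. The residual width is unrestricted. We call this an $(L,H,d,B)$-*transformer*, and $LHd$ its *total attention width*.

**Message form.** A *smooth causal transformer* is any model of the form

$$
m_t=\frac1t\sum_{s\le t}U^{s-t}\Phi(z_s,m_s),\qquad f_k=g(x,m_{k+1}), \tag{3}
$$

with the following properties.

- Messages lie in $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_L$, where each $\mathcal M_\ell$ is a bounded closed convex subset of a separable Hilbert space.
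- $U$ is orthogonal and block diagonal, $U\mathcal M=\mathcal M$, and $U$ has an orthonormal basis of complex eigenvectors.
- $\Phi(z,\cdot)$ maps $\mathcal M$ to itself, and its block $\ell$ depends only on blocks below $\ell$.
- $\Phi(z,\cdot)$ and $g(x,\cdot)$ are $C^2$ near $\mathcal M$, with first and second derivatives bounded uniformly in $z$ and $x$.

Every $(L,H,d,B)$-transformer has this form, with $U=I$ when $R=I$. So does the causal linear attention of Anonymous (2027) on bounded inputs (Appendix A.1).

**Problem.** Let $\bar f_k$ be the average of $f_k$ over all $k!$ orders of the sampled demonstrations. The fluctuation of $f_k$ is the sum of a *selection part* $\bar f_k-\mathbb Ef_k$ and an *order part* $f_k-\bar f_k$. We seek the size of the order part, and the least it can be in a model that solves a given task.

## 4 THE PRICE OF THE MASK

### 4.1 The Transfer Polynomial

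Let $\Pi$ project onto the fixed vectors of $U$. The equation $m^\star=\Pi\,\mathbb E\Phi(z,m^\star)$ determines $m^\star$ block by block. Put

$$
F=g(x,m^\star),\quad G=\nabla_m g(x,m^\star),\quad J=\mathbb E\,D_m\Phi(z,m^\star),\quad \xi(z)=\Phi(z,m^\star)-\mathbb E\Phi(\cdot,m^\star).
$$

Let $\tilde J$ be the strong limit of $T^{-1}\sum_{t\le T}U^tJU^{-t}$, which exists by Appendix A.2.

**Definition 1 (Transfer Polynomial).** *For a demonstration $z$ at distance $\tau$ from the query, set*

$$
\psi_i(\tau,z)=\langle G,\,U^{-\tau}\tilde J^{\,i}\xi(z)\rangle,\qquad \Psi(\lambda)=\sum_{i=0}^{L-1}\psi_i\lambda^i=\sum_{j=0}^{L-1}c_j(1-\lambda)^j .
$$

*For such functions, $\bar\psi(z)$ is the long-run average of $\psi(\tau,z)$ over $\tau$, and $\|\psi\|^2$ is the long-run average of $\mathbb E_z|\psi(\tau,z)|^2$.*

When $U=I$, nothing depends on $\tau$, and $\Psi$ has a simple recipe. Run the unmasked model on $\mathcal D$ and differentiate in the direction $\delta_z-\mathcal D$. Multiply by $\lambda$ whenever a change in a demonstration's state passes through its keys or values.

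### 4.2 The Law of Order Effects

**Theorem 2 (Order Law).** *Fix a smooth causal transformer, $\mathcal D$ and $x$, and let $k\to\infty$.*

***(i)*** *$\mathbb Ef_k\to F$, and*

$$
f_k-\mathbb Ef_k=\frac1k\sum_{p=1}^k\sum_{i=0}^{L-1}\frac{\ln^i(k/p)}{i!}\,\psi_i(k+1-p,z_p)+\Delta_k,\qquad \|\Delta_k\|_{L^2}=o(k^{-1/2}). \tag{4}
$$

*If $U=I$, then $\|\Delta_k\|_{L^2}+|\mathbb Ef_k-F|=O(\ln^Lk/k)$, uniformly in $\mathcal D$ and $x$.*

***(ii)*** *The selection and order parts, multiplied by $\sqrt k$, converge in law and in second moments to independent centred Gaussians. Their variances satisfy*

$$
V_{\rm sel}=\|\bar\Psi(1)\|^2,\qquad V:=V_{\rm sel}+V_{\rm ord}=\frac1{2\pi}\int_0^{2\pi}\|\Psi(1+e^{\mathrm i\vartheta})\|^2d\vartheta=\sum_{j<L}\|c_j\|^2 . \tag{5}
$$

*Proof sketch (Appendix A).* We linearize around a deterministic forward pass. The randomness of the Jacobians contributes a lower-order martingale. The position profiles in (4) have the same inner products as the monomials $\lambda^i$ on the circle.

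Thus interactions between individual demonstrations are of lower order, and each demonstration interacts only with the population. For $U=I$, the leading order part is $k^{-1}\sum_p\sum_{j\ge1}\mathrm{Lag}_j(\ln(k/p))\,c_j(z_p)$, where $\mathrm{Lag}_j$ is the Laguerre polynomial. The table of slot-by-example effects therefore has rank at most $L-1$. At $L=2$ it has the product form that Anonymous (2027) fits empirically.

**Corollary 3 (Cost of Relays).** *If $\psi_0=\dots=\psi_{r-1}=0$ for some $1\le r<L$, then*

$$
V\;\ge\;\frac{(L-1-r)!\,(L-1+r)!}{(L-1)!^2}\,V_{\rm sel}\;\ge\;e^{r^2/L}\,V_{\rm sel}.
$$

For $r=1$ the factor is $L/(L-1)$. We next give a task that forces this factor on every narrow model.

### 4.3 Order Effects That Training Cannot Remove

**Two-hop regression.** An instance consists of $M\in\{\pm1\}^{n\times n}$ and a vector $\theta$ drawn uniformly from $[-1,1]^n$. With $a,b$ uniform in $[n]$, a demonstration is

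- with probability $n^{-2}$, a *record* $(b,y)$, where $y\in\{\pm1\}$ has mean $\theta_b$;
- otherwise, a *link* $(a,b,M_{ab})$.

The query is a uniform index $a$, and the target is $F^\star=\frac1n\sum_bM_{ab}\theta_b$. In words, the links describe the query's features, and the scarce labelled records reveal the regression coefficients.

For fixed $M$, let $\mathcal R_k=\mathbb E(f_k-F^\star)^2$. After $N$ records of $b$, the expected posterior variance of $\theta_b$ is $2/(3(N+2))$. The Bayes risk is therefore asymptotic to $V^\star/k$, where $V^\star=2n^2/3$.

In this section the variances (5) are averaged over $\theta$ and $a$. The ratio $\chi=\mathbb E[FF^\star]/\mathbb E[(F^\star)^2]$ measures how much of the target the model learns.

**Theorem 4 (Exact Price).** *Let $L\ge2$ and let $n\ge4$ be a power of two.*

***(i)*** *Fix $H,d,B$ and put $\epsilon=C\,(LHd\ln(nB)/n)^{1/4}$, where $C$ is an absolute constant. For all but an $e^{-n}$ fraction of matrices $M$, every $(L,H,d,B)$-transformer, even one designed for $M$, satisfies*

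$$
V_{\rm sel}\ge\chi^2V^\star,\qquad \sqrt{V_{\rm ord}}\;\ge\;|\chi|\sqrt{\frac{V^\star}{L-1}}-\epsilon\big(\sqrt V+\sqrt{V^\star}\big), \tag{6}
$$

*and*

$$
\liminf_{k\to\infty}k\mathcal R_k\;\ge\;\Big(\frac L{L-1}-5\epsilon\Big)V^\star . \tag{7}
$$

***(ii)*** *There is one $(L,H,d,B)$-transformer with $R=I$, $H,d=O(\ln n)$ and $B\le(2^Ln)^{O(1)}$ such that, for every $M$,*

$$
\lim_{k\to\infty}k\mathcal R_k\le\Big(\frac L{L-1}+\frac1n\Big)V^\star .
$$

***(iii)*** *The two-layer model in (ii), run without the mask, has $\lim_kk\mathcal R_k\le(1+1/n)V^\star$.*

*Proof sketch (Appendix B).* Learning the target forces $\Psi(1)$ to correlate with $M$. The direct term $\Psi(0)$ is described by $O(nLHd)$ numbers, so it is almost orthogonal to a typical $M$. By (5), the other $L-1$ coefficients must make up the difference. The construction divides it equally among them.

For fixed $L$ and large $n$, the optimal causal model thus performs like the Bayes predictor given $(1-1/L)k$ demonstrations. Inequality (6) also covers biased models.

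The width condition is necessary up to logarithms. With attention width $O(n)$, one uniform head can pass all record frequencies to the query, and a model that stores $M$ then attains $V^\star$.

### 4.4 The Mask Changes the Rate of Gradient Descent

Theorem 4 concerns the best possible weights. The standard mechanism proposed for in-context regression pays much more.

Let $x_1,\dots,x_{k+1}$ be i.i.d. unit vectors in a separable Hilbert space, so that any normalized kernel is allowed. Their second-moment operator $\Sigma$ has eigenpairs $(\mu_j,e_j)$ with $\mu_1\ge\mu_2\ge\cdots$. For $t\le k$, the label $y_t$ is $\langle w,x_t\rangle$ plus independent centred noise of variance $\nu^2>0$. Set $y_{k+1}=0$.

A *gradient-descent transformer* starts with registers $u_t^{(0)}=(y_t,0,\dots,0)$ and applies

$$
u_t^{(\ell)}=A_\ell u_t^{(\ell-1)}+\frac1t\sum_{s\le t}\langle x_t,x_s\rangle\,B_\ell u_s^{(\ell-1)} . \tag{8}
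$$

It outputs a linear readout of $u_{k+1}^{(L)}$. With one register, this is the construction of von Oswald et al. (2023) inside the causal layer of Anonymous (2027). Further registers allow momentum and Chebyshev acceleration. The depth and all matrices may depend on $k$, $\nu$ and the input distribution.

**Theorem 5 (Rate Separation).** *For every $k\ge1$, every model (8), and every $j\ge2$ with $\mu_j>0$, the risk at $w=e_j$ satisfies*

$$
\mathbb E\big(f_k-\langle w,x_{k+1}\rangle\big)^2\;\ge\;\Big(\frac1{\mu_j}+\frac{k\mu_j+2}{\nu^2\mu_1}\Big)^{-1}. \tag{9}
$$

*In particular, let $\nu=1$, $\mu_j=2^{-j}$ and $k\ge16$. Every model (8) has worst-case risk at least $1/(4\sqrt k)$ over $\|w\|\le1$. If every token instead averages over all $k$ demonstrations, some model in the class has worst-case risk $O(\ln k/k)$.*

*Proof sketch (Appendix C).* The chain generating functions of a weak direction are convex combinations of those of the strongest direction. Consequently, any gain in the weak direction forces large label weights, and hence large noise, in one of the two.

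## 5 SCOPE

Theorems 2 and 4 hold the model fixed as $k$ grows. We give no convergence rate for rotary encodings. These theorems do not cover sliding windows, linear distance penalties or logits that grow with context length. The construction in Theorem 4 uses general smooth token-wise maps, not a particular activation function.

Corollary 3 is conditional on the absence of short chains. We have not shown that some task forces $r\ge2$ on all narrow models.

Theorem 5 is not asymptotic, but it concerns the class (8). It does not cover models that update their keys or queries, or that use a second kernel. We report no experiments.

## 6 CONCLUSION

For fixed smooth models on i.i.d. prompts, one polynomial determines how much demonstration order matters. On two-hop regression it forces every narrow softmax transformer of the form (2) to lose, asymptotically, a $1/L$ share of its data, and this loss is attained. In that setting, order sensitivity is provably architectural. For fixed-kernel gradient descent, the mask can also change the exponent of the learning curve.

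## A PROOFS FOR §4.2 (ORDER LAW)

### A.1 Reduction to Message Form

Let $E(\kappa)=\bigoplus_{r\ge0}\kappa^{\otimes r}/\sqrt{r!}$, so that $\langle E(q),E(\kappa)\rangle=e^{\langle q,\kappa\rangle}$. This map and its first two derivatives are bounded on bounded sets.

Give each head the feature $E(\kappa)\otimes(v,1)$, and let $U$ act on it as $(\bigoplus_rR^{\otimes r})\otimes I$. Each tensor level is finite-dimensional and invariant, so $U$ has an eigenbasis. Let $\mathcal M_\ell$ be the closed convex hull of the $H$-tuples of features with $\|\kappa\|,\|v\|\le B$.

Contracting a head's message with $E(q_t)$ gives the numerator and denominator of (2), each divided by $t$. The denominator is at least $e^{-B^2}$ on $\mathcal M_\ell$. A token's state after $\ell$ layers is therefore a function of its input and its first $\ell$ message blocks, with bounded first and second derivatives in those blocks. This gives (3).

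For linear attention, use the feature $h\otimes h$ and $U=I$, and choose the $\mathcal M_\ell$ successively as large enough balls.

### A.2 Proof of Theorem 2

Constants below depend only on the model. Write $(\mathcal Cv)_t=t^{-1}\sum_{s\le t}U^{s-t}v_s$ and $\bar\Phi(m)=\mathbb E\Phi(z,m)$.

*Step 1 (a deterministic pass).* Define $\bar m=\mathcal C\bar\Phi(\bar m)$ block by block. Induction on blocks and the mean ergodic theorem give $\bar m_t\to m^\star$. If $U=I$, then $\bar m_t=m^\star$ for all $t$.

Put $d_t=m_t-\bar m_t$ and $\xi_t=\Phi(z_t,\bar m_t)-\bar\Phi(\bar m_t)$. Then

$$
d=\mathcal C\xi+\mathcal C\big(\Phi(z_s,m_s)-\Phi(z_s,\bar m_s)\big)_s .
$$

The first term averages bounded independent centred vectors, so its $L^4$ norm is $O(t^{-1/2})$. Block $\ell$ of the second term is bounded by a constant times the prefix average of the norms of the lower blocks of $d$. Since $t^{-1}\sum_{s\le t}s^{-1/2}\le2t^{-1/2}$, induction gives $\|d_t\|_{L^4}=O(t^{-1/2})$.

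*Step 2 (linearization).* Let $J_s=D\bar\Phi(\bar m_s)$. Taylor's formula gives

$$
\Phi(z_s,m_s)-\Phi(z_s,\bar m_s)=J_sd_s+\big(D\Phi(z_s,\bar m_s)-J_s\big)d_s+O(\|d_s\|^2).
$$

Boundedness of $\mathcal M$ implies $d_s=U^{-1}d_{s-1}+O(1/s)$, with $d_0=0$. Up to $O(1/s)$, the middle term is thus a martingale difference of $L^2$ norm $O(s^{-1/2})$. Writing $\mathcal J$ for multiplication by $(J_s)$, we obtain

$$
d=\mathcal C\xi+\mathcal C\mathcal Jd+r,\qquad\|r_t\|_{L^2}=O(\ln(et)/t).
$$

Each $J_s$ is strictly block lower triangular, so $(\mathcal C\mathcal J)^L=0$ and $d=\sum_{i<L}(\mathcal C\mathcal J)^i(\mathcal C\xi+r)$. Each application of $\mathcal C\mathcal J$ to $r$ costs one more logarithm.

Also $m_{k+1}=U^{-1}m_k+O(1/k)$. Expanding $g$ gives

$$
f_k=g(x,U^{-1}\bar m_k)+\frac1k\sum_{p\le k}\sum_{i<L}\langle G_k,U^{-k-1}T_i(p,k)U^p\xi_p\rangle+O_{L^2}\Big(\frac{\ln^Lk}k\Big). \tag{10}
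$$

Here $G_k=\nabla_mg(x,U^{-1}\bar m_k)\to G$, $T_0=I$, and

$$
T_i(p,k)=\sum_{t=p}^k\frac1tU^tJ_tU^{-t}\,T_{i-1}(p,t).
$$

In particular, $\mathbb Ef_k\to F$.

If $U=I$, comparison with $(\sum_{t=p}^k1/t)^i/i!$ gives

$$
T_i(p,k)=J^i\big(\ln^i(k/p)/i!+O(\ln^{i-1}(ek)/p)\big).
$$

Since the $\xi_p$ are independent and centred, this proves (i) with the stated rate.

*Step 3 (averaging the rotations).* The limit defining $\tilde J$ exists on each eigenvector of $U$ by the mean ergodic theorem, and hence everywhere by density. It commutes with $U$. Since $J_t\to J$, every vector $w$ satisfies

$$
\sum_{t\le T}(U^tJ_tU^{-t}-\tilde J)w=o(T).
$$

Fix $\delta>0$. On $[p,p/\delta]$, the function $t^{-1}\ln^{i-1}(t/p)$ has supremum and total variation $O_\delta(1/p)$. Summation by parts and induction on $i$ give

$$
\sup_{p\le k\le p/\delta}\Big\|T_i(p,k)w-\frac{\ln^i(k/p)}{i!}\tilde J^{\,i}w\Big\|\to0\qquad(p\to\infty).
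$$

These operators are uniformly bounded, so the convergence is uniform on compact sets of $w$. Each orbit $\{U^p\xi(z)\}_p$ is precompact, because $U$ has an eigenbasis. Moreover, $\xi_p-\xi(z_p)\to0$ uniformly.

By dominated convergence, the $p$-th summands of (10) and (4) differ by $o(1)$ in $L^2$, uniformly for $p\ge\delta k$. For all $p$, they are $O(\ln^{L-1}(ek/p))$. The differences are independent and centred, so

$$
\limsup_kk\|\Delta_k\|_{L^2}^2=O\Big(\int_0^\delta\ln^{2L}(e/u)\,du\Big).
$$

Letting $\delta\to0$ proves (i).

*Step 4 (variances).* Expanding $G$ in eigenvectors shows that $\tau\mapsto\psi_i(\tau,\cdot)$ is a uniform limit of trigonometric polynomials. The averages in Definition 1 therefore exist.

If a bounded sequence $s(\tau)$ has long-run average $\bar s$, approximation by step functions gives $k^{-1}\sum_p\ln^j(k/p)\,s(k+1-p)\to j!\,\bar s$. Hence

$$
k\operatorname{Var}f_k\to\sum_{i,j}\binom{i+j}i\langle\psi_i,\psi_j\rangle .
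$$

By Vandermonde's identity, $\binom{i+j}i$ is the mean of $\lambda^i\bar\lambda^j$ on $|\lambda-1|=1$. The functions $(1-\lambda)^j$ are orthonormal there. This gives both expressions for $V$.

Averaging over orders is an orthogonal projection in $L^2(\mathcal D^k)$. It maps $k^{-1}\sum_p\phi_p(z_p)$ to $k^{-1}\sum_p\phi(z_p)$, where $\phi=k^{-1}\sum_p\phi_p$. For the summands of (4), $\phi\to\bar\Psi(1)$ in $L^2(\mathcal D)$, which gives $V_{\rm sel}$.

The two parts are uncorrelated. After scaling by $\sqrt k$, their leading terms form a sum of independent two-dimensional vectors of size $O(\ln^{L-1}k/\sqrt k)$. Lindeberg's theorem completes (ii). ∎

### A.3 Proof of Corollary 3

Assume $V_{\rm sel}>0$. Let $e$ be the unit vector along $\bar\Psi(1)$, and put $\phi(v)=\sum_i\langle\psi_i,e\rangle v^i/i!$. In $L^2([0,\infty),e^{-v}dv)$ we have $\|\phi\|^2\le V$ and $\langle\phi,1\rangle=\sqrt{V_{\rm sel}}$.

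The function $\phi$ lies in the span of $v^r\mathrm{Lag}_j^{(2r)}(v)$ for $0\le j\le L-1-r$, where $\mathrm{Lag}_j^{(2r)}$ is the generalized Laguerre polynomial. These functions are orthogonal. They have squared norms $(j+2r)!/j!$ and inner products $r(j+r-1)!/j!$ with $1$. The projection of $1$ onto their span has squared norm

$$
\sum_{j=0}^{L-1-r}\frac{r^2(j+r-1)!^2}{j!\,(j+2r)!}=\frac{(L-1)!^2}{(L-1-r)!\,(L-1+r)!},
$$

where the sum telescopes because $r^2=(j+r)^2-j(j+2r)$. Cauchy–Schwarz gives the first inequality. The second follows by summing $\ln\frac{L-1+i}{L-i}\ge\frac{2i-1}L$ over $1\le i\le r$. ∎

## B PROOF OF THEOREM 4 (EXACT PRICE)

Norms and inner products of influences now include the average over $\theta$ and the query $a$. Define $\psi^\star=n^2M_{ab}(y-\theta_b)$ on records $(b,y)$, and $\psi^\star=0$ on links. Then $\|\psi^\star\|^2=V^\star$.

For an influence $\psi$ and fixed $\theta,\tau$, define the matrix

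$$
A^\psi_{ab}=\mathbb E_y\big[\psi(a;b,y)(y-\theta_b)\big]=\tfrac12(1-\theta_b^2)\big(\psi(a;b,+1)-\psi(a;b,-1)\big).
$$

Then $\langle\psi,\psi^\star\rangle$ is the average of $M_{ab}A^\psi_{ab}$ over $a,b,\theta,\tau$.

### B.1 The Lower Bound

**Lemma 6 (Value at the Centre).** $\langle\Psi(1),\psi^\star\rangle=\chi V^\star$.

*Proof.* Differentiate $m^\star=\Pi\,\mathbb E\Phi(z,m^\star)$ along a signed measure $\dot{\mathcal D}$ of total mass zero. Since $\Pi\tilde J=\tilde J\Pi=\Pi J\Pi$, this gives $\dot m^\star=\Pi(I-\tilde J)^{-1}\int\xi\,d\dot{\mathcal D}$. Hence $\dot F=\int\bar\Psi(1)\,d\dot{\mathcal D}$.

A record $(b,y)$ has probability $(1+y\theta_b)/(2n^3)$, so

$$
A_{ab}^{\bar\Psi(1)}=n^3(1-\theta_b^2)\,\partial F/\partial\theta_b .
$$

Integration by parts on $[-1,1]$ gives $\mathbb E[(1-\theta_b^2)\partial F/\partial\theta_b]=2\mathbb E[\theta_bF]$. Therefore $\langle\Psi(1),\psi^\star\rangle=2n^3\mathbb E[FF^\star]$. Finally, $\mathbb E[(F^\star)^2]=1/(3n)$. ∎

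Since $\psi^\star$ does not depend on $\tau$, Lemma 6 gives $V_{\rm sel}\ge\chi^2V^\star$. The rest of (i) is trivial when $\epsilon\ge1$, so assume $\epsilon<1$. Taking $C\ge2$, we then have $LHd\le n/16$. Put $S=LHd\ln(nB)$.

**Lemma 7 (Value at Zero).** *For all but an $e^{-n}$ fraction of $M$, every $(L,H,d,B)$-transformer satisfies*

$$
|\langle\Psi(0),\psi^\star\rangle|\le O\big((S/n)^{1/4}\big)\sqrt{V^\star}\,\|\Psi(0)\|+O(1/n),
$$

*with absolute constants.*

*Proof. Step 1 (form of the direct term).* Up to a term independent of $z$, differentiating (2) shows that $\psi_0(\tau,z)$ is a sum over the $LH$ heads of

$$
Z^{-1}\exp\langle q,R^{-\tau}\kappa(z)\rangle\;\langle u,\,v(z)-o\rangle .
$$

All quantities are evaluated at $m^\star$. The head's query vector $q$, output $o$ and denominator $Z\ge e^{-B^2}$ belong to the query token. So does $u$, the gradient of the prediction with respect to $o$.

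The derivative $\partial o/\partial q$ is a covariance of keys and values, so it has norm at most $B^2$. With messages fixed, each layer's Jacobian thus has norm at most $2HB^4$. Hence $|\langle u,v-o\rangle|\le(2HB^4)^{L+1}$.

For fixed $\theta,\tau$, the matrix $A=A^{\psi_0}$ therefore has the form

$$
A_{ab}=\sum_{i=1}^{2LH}e^{\langle q_i(a),\kappa_i(b)\rangle}\langle u_i(a),v_i(b)\rangle,\qquad q_i,\kappa_i\in\mathbb R^d,\quad u_i,v_i\in\mathbb R^{d+1}.
$$

The exponents have absolute value at most $B^2$, and the coefficients at most $e^{B^2}(2HB^4)^{L+1}$. Replace the exponential by its Taylor polynomial of a fixed degree $(nB)^{O(1)}$. This gives a matrix $A'$ within $1/n$ of $A$ in every entry.

*Step 2 (counting).* We use the following bound (Matoušek, 2002, Theorem 6.2.1): for $N\ge P\ge2$, any $N$ real polynomials of degree at most $D$ in $P$ variables have at most $(50DN/P)^P$ sign patterns.

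The $n^2$ quantities $A'_{ab}-t$ are fixed polynomials in $t$ and the entries of the vectors above. There are at most $12nLHd+1\le n^2$ variables. Over all models, matrices $M$, and values of $\theta,\tau,t$, the sets $\{A'>t\}$ and $\{A'<t\}$ thus belong to one fixed family of $e^{O(nS)}$ subsets of $[n]^2$.

By Hoeffding's inequality and a union bound, all but an $e^{-n}$ fraction of $M$ satisfy $n^{-2}|\sum_{(a,b)\in X}M_{ab}|\le\delta$ for every set $X$ in this family, where $\delta=O(\sqrt{S/n})$.

*Step 3 (integration).* Write $|A|^2=n^{-2}\sum_{a,b}A_{ab}^2$. Decomposing $A'$ into level sets and applying Markov's inequality gives

$$
\Big|n^{-2}\sum_{a,b}M_{ab}A'_{ab}\Big|\le\int_0^\infty\min\big(2\delta,\,|A'|^2/t^2\big)\,dt=2\sqrt{2\delta}\,|A'| .
$$

The same bound holds for $A$ with an additive $O(1/n)$. Cauchy–Schwarz gives $A_{ab}^2\le\mathbb E_y\psi_0(a;b,y)^2$. Records have total probability $n^{-2}$, so the average of $|A|^2$ over $\theta,\tau$ is at most $n^2\|\psi_0\|^2=\frac32V^\star\|\psi_0\|^2$. Averaging proves the lemma. ∎

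*Proof of Theorem 4(i).* Let $\alpha_j=\langle c_j,\psi^\star\rangle/\sqrt{V^\star}$. Lemma 6 gives $\alpha_0=\chi\sqrt{V^\star}$. By (5), $\Psi(0)=\sum_jc_j$ has norm at most $\sqrt{LV}$. For $C$ large enough, Lemma 7 then gives

$$
\Big|\sum_{j<L}\alpha_j\Big|\le\epsilon\sqrt{L-1}\,\big(\sqrt V+\sqrt{V^\star}\big).
$$

Since $V_{\rm sel}\le\|c_0\|^2$,

$$
V_{\rm ord}\ge\sum_{j\ge1}\alpha_j^2\ge\frac1{L-1}\Big(\sum_{j\ge1}\alpha_j\Big)^2 .
$$

Together these prove (6).

If $F\ne F^\star$ with positive probability, then $k\mathcal R_k\to\infty$. Otherwise $\chi=1$, and Fatou's lemma gives $\liminf_kk\mathcal R_k\ge V$. If $V\ge2V^\star$, then (7) holds. If not, (6) gives $V_{\rm ord}\ge(\frac1{L-1}-5\epsilon)V^\star$, and adding $V_{\rm sel}\ge V^\star$ gives (7). ∎

### B.2 The Construction

**Exact lookup.** Identify $[n]$ with $\{\pm1\}^N$, where $N=\log_2n$. Suppose that one kind of demonstration, the *sources*, holds a key $\kappa\in\{\pm1\}^N$ and a number $u$. A reader holds $q\in\{\pm1\}^N$. One layer can return the mean of $u$ over sources with $\kappa=q$, as follows.

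Use heads $j=0,\dots,N$. Head $j$ gives sources the logit $j\langle q,\kappa\rangle/N$ and the value $(u,1,0)$. It gives other tokens the logit $0$ and the value $(0,0,1)$. Dividing the first two output coordinates by the third yields

$$
\frac{\sum_{\rm sources}\varrho^{\,j}\,(u,1)}{\#\{\text{other tokens}\}},\qquad\varrho=e^{\langle q,\kappa\rangle/N}.
$$

The number $\varrho$ takes $N+1$ values in $[1/e,e]$, spaced at least $2/(eN)$ apart. Lagrange interpolation expresses $\mathbf 1[\kappa=q]$ as a polynomial of degree $N$ in $\varrho$, with coefficients $e^{O(N)}$. Combine the heads with these coefficients and divide the first coordinate by the second. The result is the required mean.

In the uses below, every denominator is at least $n^{-O(1)}$ at $m^\star$, for all $M$ and $\theta$. Smooth cutoffs therefore make the token-wise maps admissible, with $B\le(2^Ln)^{O(1)}$, without changing the lookups near $m^\star$.

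**The layers.** Put

$$
Q(\lambda)=1-\frac1{L-1}\sum_{j=1}^{L-1}(1-\lambda)^j=\sum_{i=1}^{L-1}\beta_i\lambda^i,
$$

so that $\sum_i\beta_i=Q(1)=1$.

1. In layer 1, each link $(a,b,M_{ab})$ stores $u^{(1)}$, the mean label of the records of $b$ in its prefix.
2. In layer $i$, for $2\le i<L$, each link stores $u^{(i)}$, the mean of $u^{(i-1)}$ over the links with the same $b$ in its prefix.
3. In layer $L$, the query $a$ outputs the mean of $M_{ab}\sum_i\beta_iu^{(i)}$ over links with first index $a$.

*Proof of Theorem 4(ii).* At $m^\star$, every $u^{(i)}$ equals $\theta_b$, so $F=F^\star$.

We compute $\Psi$ by the recipe in §4.1. A record $(b,y)$ changes $u^{(1)}$ at the links of $b$ by $n^3(y-\theta_b)$. Each later layer multiplies this change by $\lambda$. Reweighting sources has no effect in layers $2,\dots,L-1$, because all matching sources hold the same number. In the last layer, reweighting a link $(a,b,M_{ab})$ that matches the query contributes

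$$
\psi^{\rm link}=\frac n{1-n^{-2}}\,(M_{ab}\theta_b-F^\star),
$$

and we set $\psi^{\rm link}=0$ on all other demonstrations.

Thus $\Psi(\lambda)=Q(\lambda)\psi^\star+\psi^{\rm link}$. The two terms have disjoint supports, and

$$
\|\psi^{\rm link}\|^2\le\frac n{3(1-n^{-2})}\le\frac{V^\star}n .
$$

The mean square of $Q$ on the circle is $1+1/(L-1)$, so $V=\frac L{L-1}V^\star+\|\psi^{\rm link}\|^2$. The uniform rate in Theorem 2(i) gives $k\mathcal R_k\to V$. ∎

*Proof of Theorem 4(iii).* There are finitely many possible demonstrations. Without the mask, the prediction is $F$ evaluated at their empirical frequencies, up to $O(1/k)$ from the query token. This function has bounded second derivatives, and its influence function is $\Psi(1)=\psi^\star+\psi^{\rm link}$. Taylor's formula gives $k\mathcal R_k\to V^\star+\|\psi^{\rm link}\|^2$. ∎

## C PROOF OF THEOREM 5 (RATE SEPARATION)

Let $T_{ts}=\langle x_t,x_s\rangle\mathbf 1[s\le t]/t$. Unrolling (8) gives $f_k=\sum_{p\le k}\Omega_py_p$, where $\Omega_p=[P(T)]_{k+1,p}$ for a deterministic polynomial $P$.

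Let $T_\mu$ be the lower triangular matrix whose row $t$ has diagonal entry $1/t$ and earlier entries $\mu/t$. Define $\omega(\mu)\in\mathbb R^k$ by $\omega_p(\mu)=[P(T_\mu)]_{k+1,p}$, and define the *gain* $\Gamma(\mu)=\sum_p\omega_p(\mu)$.

**Lemma 8 (Gain Forces Noise).** *For every polynomial $P$ and all $0<\mu\le\mu_1\le1$,*

$$
\Gamma(\mu)^2\le\frac{k\mu+2}{\mu_1}\Big(\|\omega(\mu)\|^2+\|\omega(\mu_1)\|^2\Big).
$$

*Proof. Step 1 (generating functions).* For a formal variable $\zeta$, put

$$
b_p^\mu=\prod_{t=p+1}^k\Big(1-\mu+\frac{\mu t}{t+\zeta}\Big).
$$

Forward substitution gives

$$
[(I+\zeta T_\mu)^{-1}]_{k+1,p}=-\frac{\mu\zeta}{k+1+\zeta}\,\frac p{p+\zeta}\,b_p^\mu=-\frac{p\,(b_p^\mu-b_{p-1}^\mu)}{k+1+\zeta}.
$$

The coefficient of $\zeta^i$ on the left is $(-1)^i[T_\mu^i]_{k+1,p}$. So there is a linear functional $\mathcal L$ on power series, depending only on $P$ and $k$, with $\omega_p(\mu)=p\,\mathcal L[b_p^\mu-b_{p-1}^\mu]$ for all $\mu$. Summing gives

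$$
\sum_{q=p+1}^k\frac{\omega_q(\mu)}q=\mathcal L[1-b_p^\mu]. \tag{11}
$$

*Step 2 (a mixture identity).* Write $\beta_q=b_q^{\mu_1}$ and $p_0=\lceil1/\mu_1\rceil-1$. We claim that for $p_0\le p\le k$ there is a random integer $N_p\in[p,k]$ with

$$
b_p^\mu=\mathbb E\,\beta_{N_p}. \tag{12}
$$

This holds at $p=k$. By downward induction, it suffices to show that for $1/\mu_1\le t\le j\le k$, the series $(1-\mu+\mu t/(t+\zeta))\beta_j$ is a convex combination of $\beta_{t-1},\dots,\beta_j$.

The relation $(q+\zeta)\beta_{q-1}=(q+(1-\mu_1)\zeta)\beta_q$ can be rewritten as

$$
(t+\zeta)\big(\beta_{q-1}-(1-\mu_1)\beta_q\big)=(q-t+\mu_1t)\beta_q-(q-t)\beta_{q-1}.
$$

Define

$$
\gamma_j=\frac t{j-t+\mu_1t},\qquad\gamma_{q-1}=\gamma_q\,\frac{q-t}{q-t+\mu_1t-1}\quad(t<q\le j).
$$

Since $\mu_1t\ge1$, we have $0\le\gamma_t\le\dots\le\gamma_j\le1/\mu_1$. Multiply the rewritten relation by $\gamma_q$ and sum over $t\le q\le j$. The right side telescopes to $t\beta_j$, so

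$$
\frac t{t+\zeta}\,\beta_j=\sum_{q=t}^j\gamma_q\big(\beta_{q-1}-(1-\mu_1)\beta_q\big).
$$

Every coefficient on the right is nonnegative except that of $\beta_j$, which is at least $-(1-\mu_1)/\mu_1$. After multiplying by $\mu$ and adding $(1-\mu)\beta_j$, that coefficient is at least $1-\mu/\mu_1\ge0$. Setting $\zeta=0$ shows that the coefficients sum to one. This proves (12).

Comparing coefficients of $\zeta$ in (12) also gives

$$
\mathbb E\sum_{q=N_p+1}^k\frac1q=\frac\mu{\mu_1}\sum_{t=p+1}^k\frac1t . \tag{13}
$$

*Step 3 (summation).* Insert (12) into (11) and sum over $p_0\le p<k$. The result is

$$
\Gamma(\mu)=\sum_{q\le k}\min(1,p_0/q)\,\omega_q(\mu)+\sum_{q\le k}\alpha_q\,\omega_q(\mu_1),\qquad\alpha_q=\frac1q\sum_{p_0\le p<k}\mathbb P(N_p<q).
$$

Since $N_p\ge p$, we have $0\le\alpha_q\le1$. By (13), $\sum_q\alpha_q\le k\mu/\mu_1$, so also $\sum_q\alpha_q^2\le k\mu/\mu_1$. Finally, $\sum_q\min(1,p_0/q)^2\le2p_0\le2/\mu_1$. Cauchy–Schwarz proves the lemma. ∎

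*Proof of Theorem 5.* Expand $\Omega_p$ over nondecreasing chains from $p$ to $k+1$. A step that stays at $t$ contributes $1/t$, because $\|x_t\|=1$. A chain with $i$ strict steps visits $i-1$ distinct, independent intermediate inputs. Given its endpoints, its product of inner products therefore has mean $\langle x_{k+1},\Sigma^{i-1}x_p\rangle$. Hence

$$
\mathbb E[\Omega_p\mid x_p,x_{k+1}]=\sum_{j:\,\mu_j>0}\omega_p(\mu_j)\,\frac{\langle x_{k+1},e_j\rangle\langle x_p,e_j\rangle}{\mu_j}.
$$

The fractions on the right are orthonormal random variables, so $\mathbb E\Omega_p^2\ge\sum_j\omega_p(\mu_j)^2$. For $w=e_j$, the same formula gives $\mathbb E[f_k\mid x_{k+1}]=\Gamma(\mu_j)\langle e_j,x_{k+1}\rangle$.

The risk is its noiseless value plus $\nu^2\sum_p\mathbb E\Omega_p^2$. By Jensen's inequality and Lemma 8, for $j\ge2$ it is at least

$$
\mu_j\big(1-\Gamma(\mu_j)\big)^2+\frac{\nu^2\mu_1}{k\mu_j+2}\,\Gamma(\mu_j)^2 .
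$$

Minimizing over the value of $\Gamma(\mu_j)$ gives (9).

For $\mu_j=2^{-j}$, $\nu=1$ and $k\ge16$, choose $j$ with $\frac1{2\sqrt k}<\mu_j\le\frac1{\sqrt k}$. Then $j\ge2$, and the right side of (9) is at least $1/(3\sqrt k+4)\ge1/(4\sqrt k)$.

Without the mask, Horner's rule lets (8) apply any polynomial filter to the normalized Gram matrix, whose spectrum lies in $[0,1]$. The class therefore approximates ridge regression with any penalty $\lambda>0$ arbitrarily well. For unit inputs and $\|w\|\le1$, the ridge risk is at most

$$
\Big(1+\frac1{\lambda k}\Big)^2\lambda+\Big(1+\frac1{\lambda k}\Big)\frac{\nu^2}k\sum_j\frac{\mu_j}{\mu_j+\lambda}
$$

(Mourtada & Rosasco, 2022). Taking $\lambda=1/k$ gives $O(\ln k/k)$. ∎
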